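# A Short Proof of the Convergence Bound for Time-independent Classifier Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be steered toward a class by $k$ classifiers, each fitted to a single noise level. The main convergence theorem of *Analyzing Time-independent Classifiers for Conditional Generation* bounds the resulting total variation error by $C/k$. We give a three-step proof from Itô's formula and elementary properties of the Gaussian kernel. An explicit function of the forward process, evaluated along the sampler, becomes a bounded submartingale once a square is completed. Comparing its two endpoints gives the theorem. The proof needs no change of measure, time-reversal theorem or uniqueness theorem, and no estimate on the density or moments of the sampler. It also removes the Hessian assumption and gives a smaller constant, polynomial in the time horizon.

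## 1 Introduction

Diffusion models turn noise into data by following a stochastic differential equation (SDE) whose drift contains the scores of the noised data distribution (Ho et al., 2020; Song et al., 2021). To sample from one class, classifier guidance adds the gradient of a log-classifier to this drift (Dhariwal & Nichol, 2021). Exact guidance calls for a different classifier at every noise level.

Anonymous (n.d.), hereafter *the source paper*, keeps only $k$ of these classifiers and uses each for a time $T/k$. Its Theorem 3.5, stated formally as Theorem B.2, says that the output is within $\mathcal O(1/k)$ of the target in total variation. The proof compares the sampler with the exact reverse process through Girsanov's theorem. Most of its length goes into justifying that comparison and bounding a second moment.

We prove this theorem without introducing the exact reverse process. Given a test function, we form its posterior mean under the forward process and subtract the expected cost of the guidance errors still to come. The exponential of the difference is bounded, and its expectation can only increase along the sampler.

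The contributions are as follows.

(i) We give a short, self-contained proof of the $\mathcal O(1/k)$ bound. No stability theorem for diffusions is quoted.

(ii) The same proof replaces the uniform Hessian bound by positivity and continuity of the target density. It also replaces a constant growing like $e^{T^2/2}$ by one of order $T^{3/2}$.

## 2 Related Works

**Change of Measure.** The usual analysis of a perturbed reverse SDE bounds the relative entropy of path laws by Girsanov's theorem (De Bortoli et al., 2021; Chen et al., 2023b). When Novikov's condition is unavailable, one can stop the process and use lower semicontinuity of entropy (Chen et al., 2023b; Lacker, 2021, Lemma 4.4). The source paper takes this route.

**Marginal Methods.** Bogachev et al. (2016) bound the relative entropy between solutions of two Fokker–Planck equations. Chen et al. (2023a) and Khelifa et al. (2026) differentiate this entropy for diffusion models. Closest to our argument are the adjoint methods. Mimikos-Stamatopoulos et al. (2024) test against a solution of the backward Kolmogorov equation and control its gradient by Bernstein estimates. Giapitzakis et al. (2026) work with the posterior mean of a test function, which is the first term of our function $W$, and invoke the Feynman–Kac and Girsanov theorems under Lipschitz assumptions.

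**Classical Ingredients.** Exponentiating and completing a square is the logarithmic transformation of stochastic control (Fleming, 1978; Boué & Dupuis, 1998). Inequality (3) below is the dual form, in the sense of Donsker & Varadhan (1975), of the known entropy bound. Our last step is the familiar derivation of Pinsker's inequality from Hoeffding's lemma (Boucheron et al., 2013). What we add is an explicit bounded submartingale that makes this dual argument rigorous with almost no preparation.

## 3 Analysis of the Classifier Guidance

### 3.1 Preliminaries

**Diffusion model.** The forward process on $\mathbb R^d$ is $dX_s=-X_s\,ds+\sqrt2\,dB_s$. It acts on an integrable function $\varphi$ by $P_0\varphi=\varphi$ and

$$P_s\varphi(x)=\int K_s(z,x)\varphi(z)\,dz,\qquad K_s(z,x)=\mathcal N\big(x;\,e^{-s}z,\,(1-e^{-2s})I\big).$$

Up to a dilation, $P_s$ is convolution with a Gaussian, and it has the usual properties:

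- It preserves integrals, and $P_sP_r=P_{s+r}$.
- For $s>0$, the function $u=P_s\varphi$ is smooth and solves $\partial_su=\mathcal Fu:=\Delta u+\nabla\cdot(xu)$.
- If $\varphi$ is also continuous, then $P_s\varphi\to\varphi$ locally uniformly as $s\downarrow0$.

**Classifier guidance.** Fix a label $y$ and a horizon $T>0$. Let $p_s$ be the noised data density, $p_y$ the target density of class $y$, and $q_s=P_sp_y$. The classifier at reverse time $t$ is $h_y(t,x)=p_{T-t}(y\mid x)$. With $t_i=iT/k$, the sampler of the source paper is

$$dY_t=\big(Y_t+2\nabla\log p_{T-t}(Y_t)+2\nabla\log h_y(t_i,Y_t)\big)dt+\sqrt2\,dB_t,\quad t\in(t_i,t_{i+1}],\qquad Y_0\sim q_T. \tag{1}$$

Write $\tilde p_y$ for the law of $Y_T$, and write $s=T-t$ throughout. By Bayes' rule, the drift in (1) equals $b_s+2\delta_s$, where

$$b_s(x)=x+2\nabla\log q_s(x),\qquad \delta_s(x)=\nabla\log h_y(t_i,x)-\nabla\log h_y(t,x). \tag{2}$$

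We set $\mathsf{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. Equivalently, it is the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over continuous $f:\mathbb R^d\to[0,1]$.

### 3.2 Number of Classifiers and a Bounded Submartingale

**Theorem 3.1 (Informal).** *Under the assumptions of the source paper, and in fact under weaker ones,*

$$\mathsf{TV}(p_y,\tilde p_y)\le\mathcal O(1/k).$$

Appendix A contains the formal statement and the complete proof. The idea is to take a quadratic function $c_s\ge\|\delta_s\|^2$ and a bounded continuous function $g$. For the forward process started from $p_y$, put

$$W_s(x)=\mathbb E\Big[g(X_0)-\int_0^sc_r(X_r)\,dr\;\Big|\;X_s=x\Big].$$

The process $\exp W_{T-t}(Y_t)$ is bounded by $e^{\sup g}$, and its drift is

$$e^W\big(c+2\delta\cdot\nabla W+\|\nabla W\|^2\big)\ \ge\ e^W\|\delta+\nabla W\|^2\ \ge\ 0.$$

Comparing times $0$ and $T$ gives

$$\int g\,dp_y-J\le\log\int e^g\,d\tilde p_y,\qquad J:=\int_0^T\!\!\int c_sq_s\,dx\,ds. \tag{3}$$

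This implies $\mathsf{TV}^2\le J/2$, and a direct integration gives $J=\mathcal O(1/k^2)$.

## 4 Comparison to Existing Proofs

The theorem follows quickly if one quotes the inequality $\mathrm{KL}(p_y\|\tilde p_y)\le\int_0^T\mathbb E_{q_s}\|\delta_s\|^2ds$, but that inequality contains the whole difficulty. The table lists what each route uses when it is not taken for granted. The second row is the shortest arrangement of the standard argument that we know. It computes the moment from the forward process and replaces the stopping argument by Beneš's criterion for drifts of linear growth (Karatzas & Shreve, 1991, Section 3.5).

| Route | Ingredients beyond Itô's formula and Gaussian calculus |
|---|---|
| Source paper | Time reversal, Girsanov, uniqueness in law, data processing, two limits using lower semicontinuity of entropy, a Fisher information bound, Grönwall, Pinsker |
| Streamlined Girsanov | Time reversal, Girsanov, Beneš's criterion, uniqueness in law, data processing, Pinsker |
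| Differentiating the entropy | Positivity and regularity of the sampler's density, justification of integration by parts at infinity, Pinsker |
| Adjoint equation | A gradient estimate and a moment bound for the sampler, or else a change of measure |
| Appendix A | Jensen's inequality, bounded convergence, and the bound $1/4$ on the variance of a $[0,1]$-valued variable |

Three features of $W$ account for the saving.

1. It is built from the forward kernel alone, so the law of the sampler never has to be identified or shown to be regular.
2. Its gradient is absorbed into a square, so the gradient never has to be estimated.
3. The cost enters with a negative sign, so $e^W$ is bounded and no integrability criterion is needed.

Unlike Girsanov's theorem, our argument compares only the laws at the final time. That is all the theorem asserts.

## 5 Conclusion

The $\mathcal O(1/k)$ guarantee for time-independent classifiers follows from one bounded submartingale. The constant depends only on the horizon, the dimension, the second moment of the target, and the rate at which the guidance changes in time. The Lipschitz constant of the score plays no role.

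## References

Anonymous. Analyzing time-independent classifiers for conditional generation. Manuscript under double-blind review, n.d.

V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *Journal of Functional Analysis*, 271(5):1262–1300, 2016.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 26(4):1641–1659, 1998.

H. Chen, H. Lee, and J. Lu. Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. In *ICML*, 2023a.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. In *ICLR*, 2023b.

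V. De Bortoli, J. Thornton, J. Heng, and A. Doucet. Diffusion Schrödinger bridge with applications to score-based generative modeling. In *NeurIPS*, 2021.

P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. In *NeurIPS*, 2021.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28(1):1–47, 1975.

B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

W. H. Fleming. Exit probabilities and optimal stochastic control. *Applied Mathematics and Optimization*, 4:329–346, 1978.

G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: Beyond path-space analyses. arXiv:2611.23617, 2026.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In *NeurIPS*, 2020.

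I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 2nd edition, 1991.

N. B. Khelifa, R. E. Turner, and R. Venkataramanan. Diffusion models observe only gradients: A geometric perspective on score matching errors. arXiv:2606.06179, 2026.

D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. arXiv:2105.02983, 2021.

N. Mimikos-Stamatopoulos, B. J. Zhang, and M. A. Katsoulakis. Score-based generative models are provably robust: An uncertainty quantification perspective. arXiv:2405.15754, 2024.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In *ICLR*, 2021.

## A Proof of Theorem 3.1

**Assumption 1.** The second moment $\mathfrak m_2^2=\int\|x\|^2p_y(x)\,dx$ is finite.

**Assumption 2.** The density $p_y$ is positive and continuous.

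**Assumption 3.** For some $A>0$, the bound $\|\partial_t\nabla\log h_y(t,x)\|\le A\|x\|$ holds on $[0,T]\times\mathbb R^d$.

**Theorem A.1 (Formal).** *Let Assumptions 1–3 hold, and put $M=\mathfrak m_2^2+(1-e^{-2T})d$. For every $k\ge1$ and every weak solution of (1) on $[0,T]$,*

$$\mathsf{TV}(p_y,\tilde p_y)\le\frac Ak\sqrt{\frac{T^3M}{6}}.$$

*Remark 1.* This contains Theorem B.2 of the source paper. Our Assumptions 1 and 3 are its Assumptions 2 and 4. Its remaining hypothesis is $\|\nabla^2\log q_s\|_{\mathsf{op}}\le L$ for all $s\in[0,T]$, and the case $s=0$ already implies our Assumption 2. Its proof ends with

$$\mathsf{TV}^2(p_y,\tilde p_y)\le\frac{A^2T^3}{3k^2}\Big(\mathfrak m_2^2+(4LdT^2+2dT)e^{T^2}\Big).$$

Since $M\le\mathfrak m_2^2+2dT$, our bound is smaller for all values of the parameters.

*Proof of Theorem A.1.* For $s=T-t$ with $t\in(t_i,t_{i+1}]$, put $c_s(x)=A^2(t-t_i)^2\|x\|^2$. Assumption 3 gives $\|\delta_s\|^2\le c_s$. The second moment of $q_s$ is $e^{-2s}\mathfrak m_2^2+(1-e^{-2s})d\le M$, so

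$$J=\int_0^T\!\!\int c_sq_s\,dx\,ds\le A^2Mk\int_0^{T/k}u^2\,du=\frac{A^2T^3M}{3k^2}. \tag{4}$$

**Step 1: the function $W$.** Let $g$ be bounded and continuous. For $0<s\le T$, define

$$\rho_s=P_s(gp_y)-\int_0^sP_{s-r}(c_rq_r)\,dr,\qquad W_s=\frac{\rho_s}{q_s}.$$

Since $c\ge0$,

$$W_s\le\frac{P_s(gp_y)}{P_sp_y}\le\sup g. \tag{5}$$

To differentiate $\rho$, we use the identity behind Tweedie's formula (Efron, 2011), namely $z_jK_\tau=(e^\tau x_j+2\sinh\tau\,\partial_{x_j})K_\tau$. Applying it twice and integrating against $q_r(z)$ gives

$$P_{s-r}\big(\|\cdot\|^2q_r\big)=\sum_{j=1}^d\big(e^{s-r}x_j+2\sinh(s-r)\,\partial_{x_j}\big)^2q_s.$$

The right side is smooth in $(r,s,x)$ for $s>0$, including at $r=s$. Hence, for $s>0$, the functions $\rho$ and $W$ are continuous, and they are $C^{1,2}$ on each closed grid interval. Leibniz's rule gives $\partial_s\rho=\mathcal F\rho-cq$. We also have $\partial_sq=\mathcal Fq$ and, by the product rule,

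$$\mathcal F(Wq)=W\mathcal Fq+q\,(\Delta W+b\cdot\nabla W).$$

Therefore

$$\partial_sW=\Delta W+b\cdot\nabla W-c. \tag{6}$$

**Step 2: completing the square.** For $t<T$, let $Z_t=\exp W_{T-t}(Y_t)$. Itô's formula on each grid interval, together with (2) and (6), gives

$$\begin{aligned}\frac{dZ_t}{Z_t}&=\big(-\partial_sW+(b+2\delta)\cdot\nabla W+\Delta W+\|\nabla W\|^2\big)dt+\sqrt2\,\nabla W\cdot dB_t\\&=\big(\|\nabla W+\delta\|^2+c-\|\delta\|^2\big)dt+\sqrt2\,\nabla W\cdot dB_t.\end{aligned}$$

The drift is nonnegative, so $Z$ is a local submartingale. By (5), $0<Z\le e^{\sup g}$. Bounded convergence thus gives $\mathbb EZ_0\le\mathbb EZ_t$ for every $t<T$.

By Assumption 2, the middle term of (5) tends to $g$ locally uniformly as $s\downarrow0$. The paths of $Y$ are continuous, so letting $t\uparrow T$ and using bounded convergence again yields $\mathbb EZ_0\le\mathbb Ee^{g(Y_T)}$. Since $Y_0\sim q_T$ and $P_s$ preserves integrals, Jensen's inequality gives

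$$\log\mathbb Ee^{g(Y_T)}\ \ge\ \log\mathbb Ee^{W_T(Y_0)}\ \ge\ \int W_Tq_T\,dx=\int\rho_T\,dx=\int g\,dp_y-J.$$

This is (3).

**Step 3: choosing $g$.** Let $f:\mathbb R^d\to[0,1]$ be continuous, and put

$$D=\int f\,dp_y-\mathbb Ef(Y_T),\qquad \psi(\lambda)=\log\mathbb Ee^{\lambda f(Y_T)}.$$

The derivative $\psi''(\lambda)$ is the variance of $f(Y_T)$ under the law tilted by $e^{\lambda f(Y_T)}$, so it is at most $1/4$. Hence $\psi(\lambda)\le\lambda\,\mathbb Ef(Y_T)+\lambda^2/8$ for all real $\lambda$. Inequality (3) with $g=\lambda f$ now gives

$$\lambda D-\lambda^2/8\le J.$$

The choice $\lambda=4D$ yields $D^2\le J/2$. Taking the supremum over $f$ and using (4) completes the proof. □

## B Dependence of the Constant on $A$

The source paper writes its constant as $C(L,d,T,\mathfrak m_2)$, although its final estimate contains $A$, as ours does. The following example shows that $A$ must be read as a fixed parameter of that statement. It is not used in the proof above.

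**Proposition B.1.** *Fix $T>0$ and $k\ge1$. Let $d=1$ and $p_y=\mathcal N(0,1)$, so that $L=\mathfrak m_2=1$. Among data distributions satisfying Assumption 3 with some finite $A$, the supremum of $\mathsf{TV}(p_y,\tilde p_y)$ is $1$.*

*Proof.* Give class $y$ prior probability $\alpha\in(0,1)$, and let the only other class have law $\mathcal N(0,\varepsilon)$ with $\varepsilon\in(0,1)$. Put

$$v_s=1-(1-\varepsilon)e^{-2s},\quad \kappa_s=\frac1{v_s}-1,\quad R_s(x)=\frac{1-\alpha}{\alpha\sqrt{v_s}}\,e^{-\kappa_sx^2/2},\quad \theta_s=\frac{R_s}{1+R_s}.$$

Then $p_s(y\mid x)=1/(1+R_s(x))$, and so $\partial_x\log p_s(y\mid x)=\kappa_s\theta_s(x)x$. The derivative $\partial_s\theta=\theta(1-\theta)\,\partial_s\log R$ is bounded on $[0,T]\times\mathbb R$, because $\partial_s\log R=\mathcal O(1+x^2)$ and $\theta\le R=\mathcal O(e^{-\kappa_Tx^2/2})$. Thus Assumption 3 holds for some finite $A$.

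The drift of (1) is locally Lipschitz in $x$ and has linear growth. As $\alpha\downarrow0$, we have $\theta\to1$ locally uniformly, so the drift converges locally uniformly to $\beta(t)x$, where

$$\beta(t)=-1+2\kappa_{T-t_i}-2\kappa_{T-t},\qquad t\in(t_i,t_{i+1}].$$

Keep $Y_0$ and $B$ fixed, and apply continuous dependence to the ordinary differential equation for $Y_t-\sqrt2B_t$. Then $Y_T$ converges almost surely to the endpoint of the linear SDE with drift $\beta(t)x$. That endpoint is a centered Gaussian with variance

$$V_\varepsilon=e^{2\int_0^T\beta}+2\int_0^Te^{2\int_t^T\beta}\,dt.$$

As $\varepsilon\downarrow0$, $\kappa_s$ increases to $1/(e^{2s}-1)$, which is not integrable at $0$. The terms $\kappa_{T-t_i}$ stay bounded because $T-t_i\ge T/k$. Hence $\beta$ is bounded above uniformly in $\varepsilon$, and $\int_t^T\beta\to-\infty$ for each $t<T$. Dominated convergence gives $V_\varepsilon\to0$.

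Given $\eta>0$, we may therefore choose $\varepsilon$ and then $\alpha$ so that $\tilde p_y((-\eta,\eta))\ge1-\eta$. Since $p_y((-\eta,\eta))\le\eta$, the total variation distance is at least $1-2\eta$. □
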